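\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\title{Shielding every measurement: graph expansion and the worst-case error of the stochastic shielding approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eb}{\eta_{\mathrm{bin}}}
\newcommand{\eg}{\eta_{\mathrm{gr}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
The stochastic shielding approximation simplifies a population of random walkers on a graph by discarding the noise of every transition that leaves a given measurement unchanged. Schmidt and Thomas expressed the resulting error, for the associated Ornstein-Uhlenbeck process, as a sum of edge importances. We ask which Markov chains can be shielded accurately \emph{whatever} the measurement. For every finite irreducible chain, we show that the worst-case fraction of variance lost is $O(\lambda^2+\gamma)$, where $\lambda$ is the second singular value of the jump chain and $\gamma$ measures the mismatch between the exit rates of adjacent states. Our main result is a converse for chains, reversible or not, whose stationary probabilities differ by at most a fixed factor across each edge. For these chains the worst-case loss over graded measurements has order exactly $\lambda^2+\gamma$, up to an additive term equal to the square of the largest stationary probability. Over binary measurements the lower bound loses a factor $\log(e/\lambda)$ in its first term, and this loss is unavoidable. The constants depend neither on the number of states nor on the range of the rates. We also prove that in a Hodgkin-Huxley type channel with independent gates, at any fixed voltage, shielding loses less than half of the variance of the conductance.
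\end{abstract}

\section{Introduction}

Markov models of ion channels, receptors and signaling proteins usually have many more states than an experiment can tell apart. Every transition in such a model is a source of noise, and simulating all of these sources is expensive. It is therefore useful to know when most of them may be dropped. Since one network is often read out in several ways, it is also useful to know when the success of a reduction is a property of the network itself, and when it depends on a fortunate choice of readout.

In \cite{SG}, Schmandt and Gal\'an proposed the \emph{stochastic shielding approximation}. A transition between two states with the same measured value, which we call a \emph{hidden} edge, keeps its mean flux but loses its fluctuations. Schmidt and Thomas \cite{ST} showed that the stationary mean squared error is a sum of \emph{edge importances}, one for each neglected transition. Under assumptions on the eigenvectors of a symmetric random graph, they found that for a given binary measurement the hidden edges have smaller expected importance than the others. Schmidt, Gal\'an and Thomas \cite{SGT} extended the decomposition to discrete populations with first-order kinetics. They also showed, in 3-state chains and a 5-state receptor model, that separated time scales can make hidden edges dominant. Pu and Thomas \cite{PT} obtained an edge decomposition for the variability of interspike intervals. These studies all start from a specified readout. We know of no earlier necessary and sufficient condition for shielding to be accurate uniformly in the readout.

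Here we ask for such a condition. On a complete graph with equal rates, shielding is exact for every measurement. If shielding is \emph{nearly} exact for every measurement, must the chain resemble a complete graph, and in what sense?

Theorem \ref{thm:main} answers this question in terms of two numbers. The first, $\lambda$, is small when a single jump nearly erases the memory of the walker, that is, when the graph is a strong spectral expander. The second, $\gamma$, is small when no set of states carries much flux between states with different exit rates. For every irreducible chain, shielding is uniformly accurate if both numbers are small. Conversely, suppose that adjacent states have comparable stationary probabilities and that no single state has large probability. Then uniform accuracy forces both numbers to be small, and we determine the sharp order of the dependence. This class contains all large connected graphs with symmetric rates, which is the setting of the main theorem of \cite{ST}.

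Within this class, uniform accuracy of shielding is thus a form of quasirandomness, in the spirit of Chung, Graham and Wilson \cite{CGW}. The closest mathematical precedent is the converse to the expander mixing lemma of Bilu and Linial \cite{BL}. We adapt their level set argument and their extremal example. Their hypothesis, however, bounds numbers of edges, whereas edge importance depends on the whole semigroup of the chain, including arbitrarily fast and slow modes. Most of our work goes into recovering the transition rates from this indirect information.

In \S\ref{sec:model} we describe the model and state the theorem. In \S\ref{sec:analysis} we prove it and show by examples that each term in it is needed. In \S\ref{sec:HH} we turn to channels of Hodgkin-Huxley type. In \S\ref{sec:discuss} we discuss random measurements and chains outside the scope of the converse. The supporting lemmas are proved in Appendix \ref{app}.

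\section{Model}\label{sec:model}

\subsection{Population Process and Edge Importance}

Consider an irreducible Markov chain on a set $\V$ of $n\ge2$ states, with rates $q_{xy}\ge0$ and $q_{xx}=0$. Its directed edge set is $\E=\{(x,y):q_{xy}>0\}$, and $r_x=\sum_yq_{xy}$ is the exit rate of $x$. Put
\[
A=(q_{xy}),\qquad D=\operatorname{diag}(r_x),\qquad Q=A-D,\qquad P_t=e^{tQ}.
\]
Let $\pi$ be the stationary distribution, $\pi_*=\max_x\pi_x$, and $J_{xy}=\pi_xq_{xy}$ the stationary flux. Then $\sum_yJ_{xy}=\sum_yJ_{yx}=\nu_x$, where $\nu_x=\pi_xr_x$. The quantities in our theorem do not depend on the unit of time, and in the proof we choose it so that $\sum_x\nu_x=1$. Thus $\nu$ is the stationary distribution of the \emph{jump chain} $K=D^{-1}A$.

The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\Var$ and the adjoint ${}^*$ refer to $L^2(\pi)$, and a subscript $\nu$ indicates $L^2(\nu)$. We write $\pi(f)$ and $\nu(f)$ for means, $\one_S$ and $\one_x$ for indicators, and $\Pi f=\pi(f)\one$. The Dirichlet form is
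\[
\D(f)=\tfrac12\sum_{x,y}J_{xy}(f(x)-f(y))^2=-\langle f,Qf\rangle=\langle f,(I-K)f\rangle_\nu .
\]
Time integrals run over $[0,\infty)$ unless limits are shown.

As in \cite{ST}, the rescaled fluctuations of a large population of independent walkers are described by the Ornstein-Uhlenbeck process
\begin{equation}\label{eq:OU}
dX=Q^\intercal X\,dt+\sum_{(x,y)\in\E}\sqrt{J_{xy}}\,(\one_y-\one_x)\,dW_{xy},\qquad X(0)=0,
\end{equation}
with independent standard Brownian motions $W_{xy}$. A measurement is a vector $M\in\R^n$, and the observed process is $M^\intercal X$. Deleting the noise terms of the edges in a set $F$ gives a reduced process $\tilde X$. The following decomposition is due to \cite{ST,SGT}.

\begin{lemma}\label{lem:R}
As $t\to\infty$, the mean square of $M^\intercal(X-\tilde X)$ tends to $\sum_{(x,y)\in F}R_{xy}(M)$, where
\[
R_{xy}(M)=J_{xy}\int\big(P_tM(x)-P_tM(y)\big)^2\,dt
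\]
is the importance of the edge $(x,y)$. Moreover $\sum_{(x,y)\in\E}R_{xy}(M)=\Var M$.
\end{lemma}

\subsection{Worst-Case Shielding Error}

Stochastic shielding neglects the hidden edges $\E'(M)=\{(x,y)\in\E:M(x)=M(y)\}$. For nonconstant $M$, the fraction of variance lost is
\[
\eta(M)=\frac1{\Var M}\sum_{(x,y)\in\E'(M)}R_{xy}(M)\in[0,1].
\]
We study its worst value over nonconstant binary and graded measurements,
\[
\eb=\max_{M\in\{0,1\}^n}\eta(M),\qquad \eg=\sup_{M\in\R^n}\eta(M).
\]
The two quantities that control these errors are
\begin{equation}\label{eq:lg}
\lambda=\max_{\nu(f)=0,\ \|f\|_\nu=1}\|Kf\|_\nu,\qquad
\gamma=\max_{\emptyset\ne S\subseteq\V}\frac1{\pi(S)}\sum_{x,y\in S}b_{xy},
\end{equation}
where
\begin{equation}\label{eq:b}
b_{xy}=J_{xy}\int(e^{-r_xt}-e^{-r_yt})^2\,dt=\frac{J_{xy}\,(r_x-r_y)^2}{2r_xr_y(r_x+r_y)} .
\end{equation}
Here $\lambda$ is the second singular value of $K$ on $L^2(\nu)$. Since $K$ has trace zero, $1/(n-1)\le\lambda\le1$. We call $\gamma$ the \emph{irregularity}. It vanishes exactly when all exit rates are equal, and $\gamma\le1$ because $b_{xy}\le J_{xy}/(2r_x)+J_{xy}/(2r_y)$.

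For $\Lambda\ge1$, call the chain \emph{$\Lambda$-comparable} if $\Lambda^{-1}\le\pi_x/\pi_y\le\Lambda$ for every edge $(x,y)$. Chains with symmetric rates are $1$-comparable. The condition does not require reversibility, and it permits arbitrarily large ratios between the rates of different edges.

\begin{theorem}\label{thm:main}
Consider an irreducible chain on $n\ge2$ states.
\begin{enumerate}
\item[A.] We have $\eb\le\eg\le(2\lambda+43\sqrt\gamma)^2$.
\item[B.] If the chain is $\Lambda$-comparable, then
\[
\lambda^2+\gamma\le C_\Lambda(\eg+\pi_*^2),\qquad
\frac{\lambda^2}{\log(e/\lambda)}+\gamma\le C_\Lambda(\eb+\pi_*^2),
\]
where $C_\Lambda$ depends only on $\Lambda$.
\item[C.] If the chain is $\Lambda$-comparable, and some state has exactly $k$ outgoing edges whose destinations have total stationary probability at most $1/2$, then $1/k\le C_\Lambda(\eb+\pi_*^2)$.
\end{enumerate}
\end{theorem}

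In particular, whenever $\pi$ is uniform there are absolute constants $c,C>0$ such that
\[
c(\lambda^2+\gamma)\le\eg+n^{-2}\le C(\lambda^2+\gamma).
\]
Along a sequence of $\Lambda$-comparable chains with $\Lambda$ fixed and $\pi_*\to0$, the three statements $\eb\to0$, $\eg\to0$ and $\lambda+\gamma\to0$ are equivalent. Part C shows that no choice of symmetric rates makes the worst-case error tend to zero on large graphs of bounded degree.

\subsection{3-State Example}\label{ssec:3}

Take the chain $1\rightleftharpoons2\rightleftharpoons3$ with unit rates, as in \cite{SG,ST}. For $M=\one_3$, the increments of $P_tM$ along the two links are $(e^{-t}-e^{-3t})/2$ and $(e^{-t}+e^{-3t})/2$. Their squares integrate to $1/24$ and $7/24$, so $\eta(M)=1/8$. Every nonconstant measurement with a hidden edge is an affine image of $\one_1$ or $\one_3$. Hence $\eb=\eg=1/8$, while $\lambda=1$ and $\gamma=1/9$.

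Adding the link $1\rightleftharpoons3$ removes the error altogether. Indeed, on the complete graph with $n$ states and unit rates, $P_tM=\pi(M)+e^{-nt}(M-\pi(M))$ is constant on each level set of $M$. In this case $\eg=\gamma=0$ and $\lambda=1/(n-1)$, which explains the term $\pi_*^2$ in part B.

\section{Analysis of Stochastic Shielding for Arbitrary Measurements}\label{sec:analysis}

\subsection{Comparison with Independently Decaying States}

For a time-dependent function $z_t(x)$ and an edge set $F$, define the seminorm
\[
[z]_F^2=\sum_{(x,y)\in F}J_{xy}\int(z_t(x)-z_t(y))^2\,dt ,
\]
and let $[z,z']_F$ be the associated bilinear form. We omit $F$ when $F=\E$, so that $[z]^2=2\int\D(z_t)\,dt$. We compare the true flow with one in which each state simply decays at its exit rate:
\[
u^f_t=P_tf,\qquad v^f_t(x)=e^{-r_xt}f(x),\qquad w^f=u^f-v^f .
\]
The remainder is linear in $f$ and satisfies
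\begin{equation}\label{eq:w}
\dot w^f=Qw^f+Av^f,\qquad w^f_0=0.
\end{equation}
Lemma \ref{lem:R} and polarization give
\begin{equation}\label{eq:iso}
[u^f,u^g]=\langle g,(I-\Pi)f\rangle .
\end{equation}
By \eqref{eq:iso}, variation of constants and Minkowski's inequality,
\begin{equation}\label{eq:duh}
[z]\le\|z_0\|+\int\|\dot z_t-Qz_t\|\,dt .
\end{equation}
We also use the matrices
\[
H_{xy}=\frac{2q_{xy}}{r_x+r_y},\qquad \tilde K_{xy}=\frac{q_{xy}}{\sqrt{r_xr_y}},
\]
and their self-adjoint parts $H^s=(H+H^*)/2$ and $\tilde K^s=(\tilde K+\tilde K^*)/2$. The rows of $H$ and $H^*$ sum to at most $2$, so $\|H\|\le2$. The isometry $f\mapsto\sqrt r f$ from $L^2(\nu)$ to $L^2(\pi)$ carries $K$ to $\tilde K$.

Some estimates require the following two conditions.
\begin{enumerate}
\item[A1.] $\Var_\nu f\le2\D(f)$ for every $f$.
\item[A2.] $\gamma\le1/144$.
\end{enumerate}
\emph{Remark:} These are not hypotheses of Theorem \ref{thm:main}. We will derive them whenever the theorem is not trivial. Note that A1 implies $\int\Var_\nu z_t\,dt\le[z]^2$.

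The first lemma collects the consequences of small irregularity.

\begin{lemma}\label{lem:irr}
\begin{enumerate}
\item[A.] $\|\tilde K-H\|\le4\sqrt\gamma$, and $\lambda\le\|H-\Pi\|+4\sqrt\gamma$.
\item[B.] $\pi_x(1-H\one(x))^2\le2\sum_yb_{xy}$ for each $x$, and $\|\one-H^*\one\|^2\le2\gamma$.
\item[C.] Under A1 and A2, $\sum_x\pi_x(r_x-1)^2/(r_x+1)\le8\gamma$, and the set $U=\{x:\frac12\le r_x\le2\}$ satisfies $\pi(U)\ge\frac12$ and $\nu(U)\ge\frac12$.
\end{enumerate}
\end{lemma}

The error $\eta(M)$ is not a quadratic expression in $M$, because the hidden edges change with $M$. The second lemma extracts a linear estimate from it. Let $f^{xy}$ be $f$ with its values at $x$ and $y$ replaced by zero, let $\E_x$ be the set of edges into or out of $x$, and put
\[
\Phi(f)^2=\sum_{(x,y)\in\E}R_{xy}(f^{xy}),\qquad
\varepsilon=\max_x\frac{[w^{\one_x}]^2_{\E_x}}{\pi_x},\qquad
\beta=\sqrt{8\eb}+\sqrt{2\varepsilon}.
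\]

\begin{lemma}\label{lem:dec}
For all $f\in\R^n$ and $S\subseteq\V$:
\begin{enumerate}
\item[A.] $\Phi(f)^2\le8\eg\|f\|^2$ and $\Phi(\one_S)^2\le8\eb\,\pi(S)$.
\item[B.] $[w^f]\le(\sqrt{8\eg}+\sqrt{2\varepsilon})\|f\|$ and $[w^{\one_S}]\le\beta\sqrt{\pi(S)}$.
\item[C.] $\sqrt\gamma\le2\beta$.
\end{enumerate}
\end{lemma}

To control $\varepsilon$, we show that accurate shielding prevents any one link from dominating the flux through a state. Let $\rho=\max_{x\ne y}(J_{xy}+J_{yx})/\nu_x$.

\begin{lemma}\label{lem:rho}
Suppose that the chain is $\Lambda$-comparable.
\begin{enumerate}
\item[A.] $\rho\le6\Lambda(\pi_*+4\sqrt{\Lambda\eb})$.
\item[B.] $[w^{\one_x}]^2\le\Lambda\rho\,\pi_x$ for each $x$. In particular $\varepsilon\le\Lambda\rho$.
\item[C.] Under A1, $\varepsilon\le47\Lambda^2\rho^2$.
\end{enumerate}
\end{lemma}

The next lemma recovers the rates from the remainder $w$.

\begin{lemma}\label{lem:H}
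For all $f,g\in\R^n$:
\begin{enumerate}
\item[A.] $|\langle g,(H^s-\Pi)f\rangle|\le[w^f]\,\|g\|+2[w^g]\,\|f\|$.
\item[B.] Under A1 and A2, $\|(H-\Pi)f\|\le8[w^f]+93\sqrt\gamma\,\|f\|$.
\end{enumerate}
\end{lemma}

The last lemma passes from indicators to general vectors. It is a variant of \cite[Lemma 3.3]{BL}, with a stronger hypothesis and with the square root of the logarithm in the conclusion.

\begin{lemma}\label{lem:level}
Let $T$ be a matrix such that $T$ and $T^*$ have absolute row sums at most $3$. Let $\mathcal N$ be a seminorm and $0<a\le1$. Suppose that for all $f,g,S$,
\[
|\langle g,Tf\rangle|\le\mathcal N(f)\|g\|+\mathcal N(g)\|f\|,\qquad \mathcal N(\one_S)\le a\sqrt{\pi(S)}.
\]
Then $\|T\|\le30\,a\sqrt{\log(e/a)}$.
\end{lemma}

\subsection{Proof of Main Theorem}

\textbf{Part A.} Since $\eg\le1$, we may assume that $\lambda\le1/2$ and that A2 holds. Then A1 holds too, because $\D(f)\ge(1-\lambda)\Var_\nu f$. Let $f=M-\pi(M)$, $u=u^f$ and $v=v^f$. Applying the definition of $\gamma$ to each level set of $f$ gives
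\begin{equation}\label{eq:A1}
[v]^2_{\E'(M)}=\sum_{f(x)=f(y)}b_{xy}f(x)^2\le\gamma\|f\|^2.
\end{equation}
We interpolate between $u$ and $v$ using the solution of
\[
\dot{\bar u}=-D(\bar u-m),\qquad m_t=\nu(\bar u_t),\qquad\bar u_0=f.
\]
This is the flow of the chain with rates $r_x\nu_y$, which is reversible with respect to $\pi$ and has Dirichlet form $\Var_\nu$. Hence $\bar u_t\to0$ exponentially, and $2\int\Var_\nu\bar u_t\,dt=\|f\|^2$.

The difference $z=u-\bar u$ satisfies $\dot z=Qz+D(K\bar u-m)$ and vanishes at $t=0$ and $t=\infty$. The function $K\bar u-m$ has $\nu$-mean zero and $L^2(\nu)$ norm at most $\lambda(\Var_\nu\bar u)^{1/2}$. Integrating $\langle z,\dot z\rangle$ and using A1, we get
\[
\tfrac12[z]^2=\int\langle z,K\bar u-m\rangle_\nu\,dt\le\lambda\,[z]\,\|f\|/\sqrt2 .
\]
Therefore
\begin{equation}\label{eq:A2}
[u-\bar u]\le\sqrt2\,\lambda\|f\|.
\end{equation}

Next put $h=\bar u-m-v$, so that $[\bar u-v]^2=[h]^2\le4\int\|h_t\|_\nu^2\,dt$. Write $\hat h(\omega)=\int e^{-i\omega t}h_t\,dt$, and normalize $d\omega$ so that Plancherel's identity has constant one. Let
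\[
\kappa_x=\frac{r_x}{r_x+i\omega},\qquad F=\pi(f\kappa),\qquad G=\pi(\kappa),\qquad Z=\sum_x\frac{\nu_x}{r_x^2+\omega^2}.
\]
The equation for $\bar u$ gives $\hat h(x)=-i\omega\hat m/(r_x+i\omega)$. The identity $\nu(h)=-\nu(v)$ then gives $i\omega\hat m=F/G$. Thus
\[
\int\|h_t\|_\nu^2\,dt=\int_\R\frac{|F|^2Z}{|G|^2}\,d\omega,\qquad\text{and}\qquad\int_\R Z\,d\omega=\frac12 .
\]
Since $\pi(f)=0$, we may replace $\kappa_x$ in $F$ by $\kappa_x-(1+i\omega)^{-1}$. This difference has modulus at most $|r_x-1|/(r_x+1)$, and the integral of its squared modulus is
\[
\int(r_xe^{-r_xt}-e^{-t})^2dt=\frac{(r_x-1)^2}{2(r_x+1)}.
\]
By Cauchy-Schwarz and Lemma \ref{lem:irr}C, it follows that $|F|^2\le8\gamma\|f\|^2$ and $\int_\R|F|^2d\omega\le4\gamma\|f\|^2$.

For $|\omega|\le1$ we have $\operatorname{Re}G\ge\pi(U)/5\ge1/10$. For $|\omega|>1$ we have $|\operatorname{Im}G|=|\omega|Z$ and $Z\ge\nu(U)/(4+\omega^2)\ge1/(10\omega^2)$, so $Z/|G|^2\le10$. Adding the two ranges yields
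\begin{equation}\label{eq:A3}
[\bar u-v]^2\le4(400+40)\gamma\|f\|^2\le42^2\gamma\|f\|^2 .
\end{equation}
Equations \eqref{eq:A1}--\eqref{eq:A3} give $[u]_{\E'(M)}\le(\sqrt2\lambda+43\sqrt\gamma)\|f\|$, which proves part A.

\medskip
\textbf{Part B.} Put $\delta=\sqrt{\eb}+\pi_*$, and let $C$ denote constants depending only on $\Lambda$. The left sides in parts B and C are at most $2$. We may therefore assume that $\delta$ is below any fixed positive threshold depending on $\Lambda$. We use Lemma \ref{lem:dec} twice, first to obtain a spectral gap and then to obtain the sharp order.

By Lemma \ref{lem:rho}A and B, $\rho\le C\delta$ and $\varepsilon\le C\delta$. Hence $\beta\le C\sqrt\delta$, and $\gamma\le C\delta$ by Lemma \ref{lem:dec}C. This gives A2. By Lemmas \ref{lem:dec}B and \ref{lem:H}A, we may apply Lemma \ref{lem:level} with $T=H^s-\Pi$, $\mathcal N(f)=2[w^f]$ and $a=C\sqrt\delta$. Together with Lemma \ref{lem:irr}A, this gives
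\[
\|\tilde K^s-\Pi\|\le C\sqrt{\delta\log(e/\delta)}\le\tfrac12 .
\]
By Weyl's inequality, the second largest eigenvalue of $\tilde K^s$ is at most $1/2$. Its largest eigenvalue is $1$, with eigenvector $\sqrt r$. So $\langle f,Kf\rangle_\nu\le\frac12\|f\|_\nu^2$ whenever $\nu(f)=0$, which is A1.

Now Lemma \ref{lem:rho}C improves the bound on $\varepsilon$ to $C\delta^2$. Consequently $\beta\le C\delta$, and Lemmas \ref{lem:dec} and \ref{lem:H}B give
\begin{equation}\label{eq:B}
\gamma\le C\delta^2,\qquad
\|(H-\Pi)\one_S\|\le C\delta\sqrt{\pi(S)},\qquad
\|H-\Pi\|\le C(\sqrt{\eg}+\delta).
\end{equation}
The first and third bounds, with Lemma \ref{lem:irr}A and $\eb\le\eg$, prove the graded inequality.

For the binary inequality, apply Lemma \ref{lem:level} with $T=H-\Pi$, $\mathcal N(f)=\|Tf\|$ and $a=C\delta$. By Lemma \ref{lem:irr}A, we obtain $\lambda\le C\delta\sqrt{\log(e/\delta)}$. For small $\delta$ this implies $\lambda\le\sqrt\delta$, so $\log(e/\lambda)\ge\frac12\log(e/\delta)$. Hence $\lambda^2/\log(e/\lambda)\le C\delta^2$, as required.

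\medskip
\textbf{Part C.} Let $x$ be the given state and $\Gamma$ the set of its $k$ destinations. Then $H\one_\Gamma(x)=H\one(x)$ and $\pi(\Gamma)\le\min(\frac12,k\Lambda\pi_x)$. By Lemma \ref{lem:irr}B and \eqref{eq:B},
\begin{align*}
\tfrac12\sqrt{\pi_x}&\le\sqrt{\pi_x}\,|1-H\one(x)|+\sqrt{\pi_x}\,|H\one_\Gamma(x)-\pi(\Gamma)|\\
&\le\sqrt{2\gamma\,\pi(\Gamma\cup\{x\})}+C\delta\sqrt{\pi(\Gamma)}\le C\delta\sqrt{k\pi_x}.
\end{align*}
Thus $1/k\le C\delta^2$. This completes the proof of Theorem \ref{thm:main}.

\subsection{Examples and Sharpness}\label{ssec:ex}

\textbf{Regular graphs.} Fix $k\ge3$. Friedman \cite{F} proved that, for any $\epsilon>0$, all nontrivial adjacency eigenvalues of a random $k$-regular graph have modulus at most $2\sqrt{k-1}+\epsilon$ with probability tending to one as $n\to\infty$. With unit rates we then have $\gamma=0$ and $\lambda\le2/\sqrt k$. For large $n$, parts A and C give
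\[
c/k\le\eb\le\eg\le4\lambda^2\le16/k .
\]
So part C has the correct order in $k$, and binary measurements can attain the order $\lambda^2$.

\medskip
\textbf{Expansion alone is not enough.} Attach one leaf to a complete graph on $n-1$ states, with all rates equal to one. Then $\lambda\le\|\tilde K-\Pi\|=O(n^{-1/2})$. Taking $S$ to be the leaf and its neighbor gives $\gamma\ge(n-2)^2/(2n(n-1))$, which tends to $1/2$. By part B, $\eb$ stays bounded away from zero.

\medskip
\textbf{The logarithm is necessary.} This example is modeled on the rank-one matrix that follows Lemma 3.3 of \cite{BL}. Fix $\ell\ge1$ and let $n$ be a multiple of $2\cdot4^\ell$. Choose disjoint sets $S_j^+,S_j^-$ of size $4^{-j}n/2$ for $1\le j\le\ell$. Let $\psi=\pm2^j/\sqrt\ell$ on $S_j^\pm$ and $\psi=0$ elsewhere. With $\mu=4^{-\ell}/2$, define the positive symmetric rates
\[
q_{xy}=\big(1+\mu\psi(x)\psi(y)\big)/n,\qquad x\ne y .
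\]
Then $\pi(\psi)=0$, $\|\psi\|=1$ and $Qf=\pi(f)-f+\mu\langle\psi,f\rangle\psi$. It follows that
\[
P_tM=\pi(M)+e^{-t}(M-\pi(M))+(e^{-(1-\mu)t}-e^{-t})\langle\psi,M\rangle\psi .
\]
Only the last term varies across a hidden edge, and its squared seminorm is $\mu^2\langle\psi,M\rangle^2/(2-\mu)$. It suffices to consider $M=\one_S$ with $s=\pi(S)\le1/2$. Then $\Var M\ge s/2$, and
\[
|\langle\psi,M\rangle|\le\ell^{-1/2}\sum_j\min(2^js,2^{-j})\le4\sqrt{s/\ell}.
\]
Hence $\eb\le32\mu^2/\ell$. As $n\to\infty$ with $\ell$ fixed, $\tilde K$ differs in norm by $O(1/n)$ from $\Pi+\mu\langle\psi,\cdot\rangle\psi$, so $\lambda\to\mu$. Choosing $n$ large for each $\ell$, we obtain chains with $\lambda\to0$ and $\eb+\pi_*^2=O(\lambda^2/\log(e/\lambda))$.

\medskip
\textbf{Comparability cannot be dropped.} Join the states $1,\dots,n$ to one another at rate $1/n$. Add a state $0$ with $q_{10}=1$ and $q_{01}=1/\theta$, where $0<\theta\le1$. The chain is reversible and $K_{01}K_{10}\ge1/2$. By interlacing, $K$ has an eigenvalue at most $-1/\sqrt2$, so $\lambda\ge1/\sqrt2$.

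We claim that $\eb\le8\theta$. Rescale $\pi$ so that state $0$ has mass $\theta$ and the others have mass one, which does not change $\eta$. If $M=\one_0$, then $v^M$ vanishes at both ends of every hidden edge, and $[w^M]\le\theta$ by \eqref{eq:w} and \eqref{eq:duh}. Since $\Var M\ge\theta/2$, we get $\eta(M)=\eta(\one-M)\le2\theta$.

Any other nonconstant binary $M$ has $\Var M\ge1/2$. Let $\bar M$ be its average over $1,\dots,n$. Set $z_t(x)=\bar M+e^{-t}(M(x)-\bar M)$ for $x\ge1$, and $z_t(0)=z_t(1)$. Then $[z]_{\E'(M)}=0$. The functions $M-z_0$ and $\dot z_t-Qz_t$ are supported at state $0$, where they have modulus at most $1$ and $e^{-t}$. By \eqref{eq:duh}, $[u^M-z]\le2\sqrt\theta$, which proves the claim. Letting $n\to\infty$ and $\theta\to0$ shows that the constant in the binary inequality of part B must depend on $\Lambda$.

\section{Application: Channels of Hodgkin-Huxley Type under Voltage Clamp}\label{sec:HH}

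Consider a channel with $d$ independent gates. Gate $i$ opens at rate $\alpha_i>0$ and closes at rate $\beta_i>0$. The state graph is the cube $\{0,1\}^d$, which is bipartite, so $\lambda=1$. If all ratios $\alpha_i/\beta_i$ lie in a fixed interval $[\Lambda^{-1},\Lambda]$, then $\pi_*\to0$ as $d\to\infty$, and Theorem \ref{thm:main}B shows that $\eb$ does not tend to zero. For such channels the choice of measurement matters.

The physiological measurement is the conductance $M(x)=\prod_ix_i$. Its edge importances were evaluated in \cite{ST} for the classical potassium and sodium channels over a range of voltages. The following bound holds for all rates.

\begin{proposition}\label{prop:HH}
For a channel with independent gates, let $p_i=\alpha_i/(\alpha_i+\beta_i)$, and let $p=\prod_ip_i$ be the open probability. The conductance satisfies
\[
\eta(M)\le\frac{1-p}2 .
\]
For each $p\in(0,1)$, this is the least bound valid for all numbers of gates and all rates.
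\end{proposition}

The proof is in Appendix \ref{app:HH}. Merging states that differ by a permutation of identical gates does not change $\eta(M)$, since $P_tM$ is constant on the merged classes and the fluxes add. The proposition therefore covers the 5-state potassium channel and the 8-state sodium channel at every fixed voltage. However widely the time scales of independent gates are separated, the hidden edges together carry less variance than the observable ones.

\section{Discussion}\label{sec:discuss}

For $\Lambda$-comparable chains without a dominant state, there are exactly two obstructions to shielding every measurement: memory that survives a jump, and unequal exit rates at adjacent states. The second can be entirely local, as the example with one leaf shows. In a reversible chain with all exit rates equal to one, $\lambda$ is the largest distance of a nonzero relaxation rate from one. In that case uniform accuracy means that the chain has essentially a single time scale, which complements the examples of \cite{SGT}.

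\medskip\noindent
\textbf{Typical versus worst-case measurements}\\
Expansion is needed only for the worst case. Let $M$ have independent uniform entries $\pm1$ on a $\Lambda$-comparable chain, so that $E\Var M=1-\sum_x\pi_x^2$. By Lemma \ref{lem:rho}B, $E\,[w^M]^2=\sum_x[w^{\one_x}]^2\le\Lambda\rho$. Each edge is hidden with probability $1/2$, so Minkowski's inequality gives
\[
\left|\Big(E\sum_{(x,y)\in\E'(M)}R_{xy}(M)\Big)^{1/2}-\Big(\frac12\sum_{x,y}b_{xy}\Big)^{1/2}\right|\le\sqrt{\Lambda\rho}.
\]
On any connected $k$-regular graph with unit rates, including the cube, the expected hidden variance is thus at most $2/k$.

\medskip\noindent
\textbf{Small chains and rarely occupied states}\\
We have not optimized the constants, and part B gives little information when $\pi_*$ or $\Lambda$ is large. A less explicit criterion holds for every irreducible chain. Define
\[
\tau=\max_{\|f\|=1}\Phi(f)^2,\qquad \gamma'=\max_{S\ne\emptyset}\frac1{\pi(S)}\sum_{x,y\in S}R_{xy}(\one_{\{x,y\}}).
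\]
On a hidden edge, $f=f^{xy}+f(x)\one_{\{x,y\}}$. Applied to $f=M-\pi(M)$, this gives $\eg\le2\tau+2\gamma'$. Applied to $f=\one_S$, together with Lemma \ref{lem:dec}A, it gives $\gamma'\le(1+\sqrt8)^2\eb$. The same lemma gives $\tau\le8\eg$, so
\[
\tfrac12\eg\le\tau+\gamma'\le23\eg .
\]
We do not know a description of the worst-case error directly in terms of the rates when $\Lambda$ is unbounded. The last example of \S\ref{ssec:ex} suggests that rare, fast states would first have to be eliminated. Time-dependent rates are also outside our analysis.

\begin{thebibliography}{9}
\bibitem{BL} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26:495--519, 2006. Lemma numbering as in arXiv:math/0312022.
\bibitem{BT} J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 57:137--224, 1987.
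\bibitem{CGW} F.~R.~K. Chung, R.~L. Graham, and R.~M. Wilson. Quasi-random graphs. \emph{Combinatorica}, 9:345--362, 1989.
\bibitem{F} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195(910), 2008.
\bibitem{PT} S.~Pu and P.~J. Thomas. Resolving molecular contributions of ion channel noise to interspike interval variability through stochastic shielding. \emph{Biol. Cybern.}, 115, 2021. arXiv:2011.08444.
\bibitem{SG} N.~T. Schmandt and R.~F. Gal\'an. Stochastic-shielding approximation of Markov chains and its application to efficiently simulate random ion-channel gating. \emph{Phys. Rev. Lett.}, 109:118101, 2012.
\bibitem{SGT} D.~R. Schmidt, R.~F. Gal\'an, and P.~J. Thomas. Stochastic shielding and edge importance for Markov chains with timescale separation. \emph{PLoS Comput. Biol.}, 14:e1006206, 2018.
\bibitem{ST} D.~R. Schmidt and P.~J. Thomas. Measuring edge importance: a quantitative analysis of the stochastic shielding approximation for random processes on graphs. \emph{J. Math. Neurosci.}, 4:6, 2014. arXiv:1308.5179.
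\end{thebibliography}

\appendix
\section{Proofs and Calculations}\label{app}

\subsection{Proof of Lemma \ref{lem:R}}

Solving \eqref{eq:OU} gives
\[
M^\intercal(X-\tilde X)(t)=\sum_{(x,y)\in F}\sqrt{J_{xy}}\int_0^t\big(P_{t-s}M(y)-P_{t-s}M(x)\big)\,dW_{xy}(s),
\]
and the first claim follows from the It\^o isometry. The second follows by integrating $\frac d{dt}\|P_tM\|^2=-2\D(P_tM)$.

\subsection{Proof of Lemma \ref{lem:irr}}

\emph{Part A.} For $h\ge0$, apply the definition of $\gamma$ to the sets $\{h^2>s\}$ and integrate over $s$. This gives
\[
\sum_{x,y}b_{xy}\min(h(x),h(y))^2\le\gamma\|h\|^2 .
\]
Since $(\sqrt{r_x}-\sqrt{r_y})^2\le|r_x-r_y|$, we also have
\[
0\le\pi_x(\tilde K-H)_{xy}=J_{xy}\frac{(\sqrt{r_x}-\sqrt{r_y})^2}{\sqrt{r_xr_y}\,(r_x+r_y)}\le\sqrt{b_{xy}\,\pi_xH_{xy}} .
\]
For unit vectors $f,g$, take $h=\max(|f|,|g|)$, and write $h(x)h(y)$ as the product of the smaller and the larger value. By Cauchy-Schwarz,
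\[
|\langle g,(\tilde K-H)f\rangle|\le\sqrt\gamma\,\|h\|\Big(\sum_{x,y}\pi_xH_{xy}\big(h(x)^2+h(y)^2\big)\Big)^{1/2}\le2\sqrt\gamma\,\|h\|^2\le4\sqrt\gamma .
\]
Finally, $\lambda$ is the second singular value of $\tilde K$ and $\Pi$ has rank one, so $\lambda\le\|\tilde K-\Pi\|$.

\emph{Part B.} We have $1-H\one(x)=\sum_yK_{xy}(r_y-r_x)/(r_x+r_y)$. By Jensen's inequality,
\[
\pi_x(1-H\one(x))^2\le\sum_yb_{xy}\frac{2r_y}{r_x+r_y}\le2\sum_yb_{xy}.
\]
The same calculation with the reversed fluxes gives $\pi_y(1-H^*\one(y))^2\le2\sum_xb_{xy}$. Now sum over $y$ and use $\sum_{x,y}b_{xy}\le\gamma$.

\emph{Part C.} Let $s=\pi(\sqrt r)$, which is at most one since $\pi(r)=1$. Applying A1 to $r^{-1/2}$ gives
\[
1-s^2\le\sum_{x,y}J_{xy}\frac{(\sqrt{r_x}-\sqrt{r_y})^2}{r_xr_y}\le2\sum_{x,y}b_{xy}\le2\gamma .
\]
Hence $\|\sqrt r-\one\|^2=2(1-s)\le4\gamma$. The first claim follows from $(r-1)^2/(r+1)\le2(\sqrt r-1)^2$. Outside $U$ we have $(r-1)^2/(r+1)\ge(r+1)/9$, so $\pi(U^c)+\nu(U^c)\le72\gamma\le1/2$.

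\subsection{Proof of Lemma \ref{lem:dec}}

\emph{Part A.} We use decoupling by a random subset, a standard device (see, for example, \cite{BT}). Let $B$ contain each state independently with probability $1/2$. With probability $1/4$, neither $x$ nor $y$ lies in $B$. On this event the edge $(x,y)$ is hidden for $f\one_B$, and the conditional mean of $f\one_B$ is $f^{xy}/2$. Since $R_{xy}$ is a nonnegative quadratic form, Jensen's inequality gives
\[
\frac1{16}\Phi(f)^2\le E\sum_{(x,y)\in\E'(f\one_B)}R_{xy}(f\one_B)\le\eg\,E\|f\one_B\|^2=\frac{\eg}2\|f\|^2 .
\]
If $f=\one_S$, then $f\one_B$ is binary and $\eb$ may replace $\eg$.

\emph{Part B.} The function $v^{f^{xy}}$ vanishes at $x$ and $y$. At these two states, therefore,
\[
w^f=u^{f^{xy}}+f(x)w^{\one_x}+f(y)w^{\one_y}.
\]
Take increments across $(x,y)$ and apply Minkowski's inequality over edges and time. We obtain
\[
[w^f]\le\Phi(f)+\Big(2\sum_xf(x)^2[w^{\one_x}]_{\E_x}^2\Big)^{1/2}\le\Phi(f)+\sqrt{2\varepsilon}\,\|f\| ,
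\]
and both bounds follow from part A.

\emph{Part C.} The set $F$ of edges with both ends in $S$ is hidden for $\one_S$. By \eqref{eq:b},
\[
\Big(\sum_{x,y\in S}b_{xy}\Big)^{1/2}=[v^{\one_S}]_F\le[u^{\one_S}]_F+[w^{\one_S}]\le(\sqrt{\eb}+\beta)\sqrt{\pi(S)}\le2\beta\sqrt{\pi(S)} .
\]

\subsection{Proof of Lemma \ref{lem:rho}}

\emph{Part A.} Let $F$ consist of the one or two edges joining adjacent states $x$ and $y$. We use the three measurements $\one_x$, $\one_y$ and $\one_x+\one_y$, since every edge is hidden for at least one of them. Write $u=u^{\one_x}$ and $u'=u^{\one_y}$. By \eqref{eq:iso}, $[u,u']=-\pi_x\pi_y$. Rearranging gives
\[
[u]_F^2=\pi_x\pi_y+[u,u+u']_F+[u,u']_{\E_x\setminus F}+[u,u']_{\E\setminus\E_x}.
\]
The three edge sets on the right are hidden for $\one_x+\one_y$, $\one_y$ and $\one_x$, respectively. By Cauchy-Schwarz and $\pi_y\le\Lambda\pi_x$,
\[
[u]_F^2\le\pi_x\pi_y+\sqrt{\eb\pi_x(\pi_x+\pi_y)}+2\sqrt{\eb\pi_x\pi_y}\le\pi_x\big(\pi_*+4\sqrt{\Lambda\eb}\big).
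\]
On the other hand, $u_t(x)\ge e^{-r_xt}\ge1-r_xt$. Since $u_t\ge0$ and $\pi(u_t)=\pi_x$, it follows that $u_t(y)\le\Lambda r_xt$. Thus $u_t(x)-u_t(y)\ge1-2\Lambda r_xt$. Integrating up to $t=1/(2\Lambda r_x)$ gives $[u]_F^2\ge(J_{xy}+J_{yx})/(6\Lambda r_x)$, and the claim follows.

\emph{Part B.} Fix $x$, and put $w=w^{\one_x}$ and $g=A\one_x$, so that $g(y)=J_{yx}/\pi_y$. Then
\[
\|g\|^2=\sum_y\frac{J_{yx}^2}{\pi_y}\le\frac{\Lambda\rho\,\nu_x^2}{\pi_x}=\Lambda\rho\,\pi_xr_x^2 .
\]
By \eqref{eq:w}, $\dot w-Qw=e^{-r_xt}g$. So \eqref{eq:duh} gives $[w]\le\|g\|/r_x$.

\emph{Part C.} Keep this notation, and let $c_y=J_{xy}+J_{yx}$ and $m_t=\nu(w_t)$. We have $\sum_yc_y=2\nu_x$ and $c_y\le\rho\nu_y$. By A1 and part B,
\[
\mathcal I:=\int\sum_yc_y(w_t(y)-m_t)^2dt\le\rho[w]^2\le\Lambda\rho^2\pi_x .
\]
Jensen's inequality gives $\nu_x\int(Kw_t(x)-m_t)^2dt\le\mathcal I$. Since $g(x)=0$, we also have $\dot w(x)=r_x(Kw(x)-w(x))$. Therefore
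\[
w(x)-w(y)=-\dot w(x)/r_x+(Kw(x)-m)+(m-w(y)),
\]
and squaring, summing against $c_y$ and integrating yields
\begin{equation}\label{eq:Ex}
[w]^2_{\E_x}\le\frac{6\pi_x}{r_x}\int\dot w_t(x)^2dt+9\mathcal I .
\end{equation}

Put $h(y)=J_{xy}/\pi_y$, which obeys the same norm bound as $g$. Define
\[
\phi(t)=(AP_tg)(x)=\langle h,P_tg\rangle/\pi_x .
\]
From $w_t=\int_0^te^{-r_xs}P_{t-s}g\,ds$ and $\dot w(x)=-r_xw(x)+Aw(x)$, we obtain
\[
w_t(x)=\int_0^tse^{-r_xs}\phi(t-s)\,ds .
\]
Differentiating and applying Young's inequality gives
\[
\int\dot w_t(x)^2dt\le\frac1{4r_x^3}\Big(|\phi(0)|+\int|\dot\phi|\,dt\Big)^2 .
\]
For any $f_1,f_2$, condition A1 implies
\[
|\langle f_1,Qf_2\rangle|=|\langle f_1,(K-I)f_2\rangle_\nu|\le2\sqrt{\Var_\nu f_1\,\Var_\nu f_2}\le4\sqrt{\D(f_1)\D(f_2)} .
\]
Apply this to $\pi_x\dot\phi(t)=\langle P^*_{t/2}h,QP_{t/2}g\rangle$. Since $Q^*$ has the same Dirichlet form as $Q$, we have $\int\D(P^*_{t/2}h)\,dt\le\|h\|^2$, and likewise $\int\D(P_{t/2}g)\,dt\le\|g\|^2$. Hence
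\[
|\phi(0)|+\int|\dot\phi|\,dt\le5\|h\|\,\|g\|/\pi_x\le5\Lambda\rho\,r_x^2 .
\]
Substituting in \eqref{eq:Ex} gives $[w]^2_{\E_x}\le(\frac{75}2+9)\Lambda^2\rho^2\pi_x$.

\subsection{Proof of Lemma \ref{lem:H}}

\emph{Part A.} Direct integration gives
\[
[v^f,v^g]=\sum_{x,y}J_{xy}\left(\frac{f(x)g(x)}{2r_x}+\frac{f(y)g(y)}{2r_y}-\frac{f(x)g(y)+f(y)g(x)}{r_x+r_y}\right)=\langle g,(I-H^s)f\rangle .
\]
In particular $[v^f]\le2\|f\|$. Subtracting this identity from \eqref{eq:iso}, we find
\[
\langle g,(H^s-\Pi)f\rangle=[w^f,u^g]+[v^f,w^g],
\]
and Cauchy-Schwarz finishes the proof.

\emph{Part B.} Write $w=w^f$ and $k_x(t)=r_xe^{-r_xt}$. Multiply the $x$ component of \eqref{eq:w} by $e^{-r_xt}$ and integrate by parts. This yields
\[
Hf(x)=2\int k_x(t)\,\big((2I-K)w_t\big)(x)\,dt .
\]
Let $m_t=\nu(\one_Uw_t)/\nu(U)$, with $U$ as in Lemma \ref{lem:irr}C. We have $\nu(U)\ge1/2$, $r\le2$ on $U$, and $\|w_t\|\le2\|f\|$. Jensen's inequality therefore gives $|m_t|\le4\|f\|$ and $(m_t-\nu(w_t))^2\le2\Var_\nu w_t$. By A1, $\int\|w_t-m_t\|_\nu^2\,dt\le3[w]^2$.

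Set $\chi(x)=2\int k_x(t)m_t\,dt$. Since $\int k_x^2\,dt=r_x/2$ and $\|2I-K\|_\nu\le3$,
\[
\|Hf-\chi\|^2\le2\int\|(2I-K)(w_t-m_t)\|_\nu^2\,dt\le54[w]^2 .
\]
The probability densities $k_x(t)$ and $e^{-t}$ both dominate $\min(r_x,1)e^{-\max(r_x,1)t}$, so their $L^1$ distance is at most $4|r_x-1|/(r_x+1)$. Thus $\chi(x)$ differs from the constant $2\int e^{-t}m_t\,dt$ by at most $32\|f\|\,|r_x-1|/(r_x+1)$. By Lemma \ref{lem:irr}C,
\[
\|(I-\Pi)Hf\|\le8[w]+32\sqrt{8\gamma}\,\|f\| .
\]
Finally, $|\pi(Hf)-\pi(f)|=|\langle H^*\one-\one,f\rangle|\le\sqrt{2\gamma}\,\|f\|$ by Lemma \ref{lem:irr}B. Adding the last two bounds proves the claim.

\subsection{Proof of Lemma \ref{lem:level}}

First let $f,g$ be nonnegative unit vectors. Put $\theta=e/a$. For $i\in\mathbb Z$, let $f_i$ equal $f$ where $\theta^i\le f<\theta^{i+1}$ and zero elsewhere, and define $g_j$ similarly. Write $f_i=\int_0^{\theta^{i+1}}\one_{\{f_i>s\}}\,ds$, split the integral at $\theta^i$, and use $\int_0^\infty2s\,\pi(f_i>s)\,ds=\|f_i\|^2$. By Cauchy-Schwarz,
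\[
\mathcal N(f_i)\le a\theta^i\sqrt{\pi(f_i>0)}+a\Big(\int_{\theta^i}^{\theta^{i+1}}\frac{ds}{2s}\Big)^{1/2}\|f_i\|\le2a\sqrt{\log\theta}\,\|f_i\| .
\]
The same holds for $g_j$, so
\[
\sum_{|i-j|\le1}|\langle g_j,Tf_i\rangle|\le4a\sqrt{\log\theta}\sum_{|i-j|\le1}\|f_i\|\,\|g_j\|\le12a\sqrt{\log\theta}.
\]
If $f(y)$ and $g(x)$ lie in levels with $|i-j|\ge2$, then $g(x)f(y)\le(g(x)^2+f(y)^2)/\theta$. By the row sum hypothesis, these terms contribute at most $6/\theta\le3a$ in total. Hence $|\langle g,Tf\rangle|\le15a\sqrt{\log\theta}$. Splitting general unit vectors into positive and negative parts costs a factor of at most $2$.

\subsection{Proof of Proposition \ref{prop:HH}}\label{app:HH}

Let $s_i(t)=e^{-(\alpha_i+\beta_i)t}$. By independence of the gates,
\[
P_tM(x)=\prod_i\big(p_i+(x_i-p_i)s_i(t)\big).
\]
Put $a_i=p_i+(1-p_i)s_i$ and $G_i=\prod_{j\ne i}a_j^2$. Then $a_i\le1$, $\dot a_i=-\beta_is_i$, and $G_i$ is nonincreasing in $t$. The observable edges join the open state to the states with exactly one closed gate. The two edges belonging to gate $i$ each have flux $p\beta_i$, and $P_tM$ has squared increment $s_i^2G_i$ across them. The total importance of the observable edges is therefore
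\begin{align*}
2p\sum_i\beta_i\int s_i(t)^2G_i(t)\,dt&=p\sum_i\beta_i\int s_i(t)\,G_i(t/2)\,dt\\
&\ge-p\int\sum_i\dot a_i\,a_i\,G_i\,dt=\frac{p(1-p^2)}2 .
\end{align*}
Dividing by $\Var M=p(1-p)$ gives $1-\eta(M)\ge(1+p)/2$.

For sharpness, take $p_i=p^{1/d}$ and let $(\alpha_i+\beta_i)/(\alpha_{i+1}+\beta_{i+1})\to\infty$ for each $i<d$. On the time scale of gate $i$, we have $a_j\to p_j$ for $j<i$ and $a_j\to1$ for $j>i$. By dominated convergence, the contribution of gate $i$ tends to $p(1-p_i)\prod_{j<i}p_j^2$. Summing the geometric series gives
\[
1-\eta(M)\to\frac{1+p}{1+p^{1/d}},
\]
which tends to $(1+p)/2$ as $d\to\infty$.

\end{document}
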